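# A short convergence proof for Q-learning with continuous state spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic optimal control; Markov processes; Q-learning; Stochastic approximation

**Abstract.** We give a short proof of the theorem of Hu, Yang, Hu and Peng that shrinking-ball Q-learning converges uniformly to the optimal Q-function with probability one. The proof adds the remaining noise to the errors at finitely many sampled pairs. The largest corrected error, truncated from below, is then eventually non-increasing, and its limit is easily identified. One probabilistic lemma suffices, and no a priori bound on the iterates is needed.

## 1. Introduction

Q-learning [1] solves a Markov decision process (MDP) by averaging the observations made on repeated visits to each state–action pair. When transitions have densities, no state is visited twice. Hu, Yang, Hu and Peng [2] deal with this by averaging over shrinking balls, a device from simulation optimization [3], and interpolating the resulting estimates. Their main theorem says that the interpolants converge uniformly to the optimal Q-function with probability one (w.p.1).

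Their proof rests on eight lemmas. Exploration is established by an optimized Chernoff bound and a separate covering estimate. The iterates are then shown to be bounded, and the error is expanded into four terms that are estimated one at a time. An induction over successively smaller error bounds, modeled on [4], completes the argument.

In this paper, we prove the theorem with one lemma and one monotone sequence. Both exploration properties follow from the divergence of the harmonic series. A change of variable then removes the noise from the error recursion and leaves a one-step inequality that gives stability and convergence together. The only outside results used are three textbook facts, stated in Section 3.

We know of no proof of this theorem other than the original. An average-reward version of the algorithm is analyzed in [5]. Wang [6] studies a different single-trajectory algorithm and uses a Banach-space ODE method to prove convergence to a kernel-smoothed fixed point. For finite state spaces, convergence follows from general theorems on asynchronous stochastic approximation [4,7], and Regehr and Ayoub [8] give an elementary account based on the action-replay process and the Robbins–Monro theorem. We use none of these results.

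Several ingredients are borrowed. From [2] we keep the splitting of an observation into noise, bias and approximation error, the noise martingale, and the use of Lipschitz continuity to pass to a finite net. Correcting an iterate by a sum of future noise terms is the perturbed-state device of stochastic approximation [9]. That asynchronous contraction steps do not increase the maximum error is classical [10], and Borel–Cantelli arguments for decaying exploration appear in [7]. Our contribution is to combine these ideas so that the concentration estimates, the boundedness lemma, the expansion and the induction are all unnecessary.

Section 2 recalls the algorithm, and Section 3 contains the proof. Section 4 shows by example that two conditions used in [2], but absent from its numbered assumptions, cannot be dropped. Section 5 concludes.

## 2. Shrinking-ball Q-learning for continuous-state MDPs

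The state space $S\subset\mathbb R^d$ is compact, the action set $A$ is finite, and the discount factor is $\beta\in(0,1)$. (In [2], $S$ is also connected, which we do not need.) At a pair $x=(s,a)$, the next state has Lebesgue density $p(\cdot|x)$ on $S$, and the observed reward $r(x,\omega)$ has mean $R(x)$. An independent copy $\omega_t$ of $\omega$ is drawn at each step. The optimal Q-function is the bounded solution of

$$Q^*(x)=R(x)+\beta\int_S\max_{b\in A}Q^*(s',b)\,p(s'|x)\,ds'.\tag{1}$$

Actions are drawn from a learning policy $\pi_t$, which may depend on everything observed so far. We write $x_t=(s_t,a_t)$ for the pair visited at time $t$, $B(s,\rho)$ for the open ball with center $s$ and radius $\rho$, and $\|\cdot\|$ for the supremum norm on $S\times A$.

### 2.1. Algorithm description

The algorithm of [2] maintains a point estimate $Q_t(x_l)$ at each visited pair and a function approximator $\mathbb Q_t$ on $S\times A$. Its parameters are radii $r_t>0$, learning rates $f(n)$ and cutoffs $i_t$.

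Call $t>l$ an *update time* of $x_l$ if $a_t=a_l$ and $s_t\in B(s_l,r_t)$. Put $\eta_t^l=f(n)$ if $t$ is the $n$th update time of $x_l$, and $\eta_t^l=0$ if $t$ is not an update time. In the notation of [2], $\eta^l_t=\alpha_t(s_l,a_l)I_t(s_l,a_l)$.

**Step 0:** Start at $t=0$ from a state $s_0$, with $\mathbb Q_0\equiv0$.

**Step 1:** Draw $a_t\sim\pi_t(s_t,\cdot)$, then observe $r(x_t,\omega_t)$ and $s_{t+1}\sim p(\cdot|x_t)$.

**Step 2:** Set

$$Q_t(x_t)=r(x_t,\omega_t)+\beta\max_b\mathbb Q_t(s_{t+1},b),\tag{2}$$

$$Q_t(x_l)=(1-\eta_t^l)\,Q_{t-1}(x_l)+\eta_t^l\,Q_t(x_t)\qquad(l<t).\tag{3}$$

**Step 3:** Choose $\mathbb Q_{t+1}(\cdot,a_t)$ so that $\mathbb Q_{t+1}(x_l)=Q_t(x_l)$ whenever $l<i_t$ and $a_l=a_t$. For $a\ne a_t$, keep $\mathbb Q_{t+1}(\cdot,a)=\mathbb Q_t(\cdot,a)$. Increase $t$ by one and return to Step 1.

## 3. Convergence analysis

Let $\mathscr F_t$ be the $\sigma$-field of the history up to and including the draw of $a_t$. The notation $u_t=\Omega(v_t)$ means that $u_t\ge cv_t$ for some $c>0$ and all large $t$. The hypotheses are those of [2].

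**Assumptions:**

**A1.** *The sample reward $r$ is bounded, and each $R(\cdot,a)$ is $K_R$-Lipschitz.*

**A2.** *For each $a$, $p(s'|s,a)$ is positive and continuous in $(s,s')$. Moreover, $|p(y|s,a)-p(y|s',a)|\le K_p(y)|s-s'|$, where $K_p:=\int_SK_p(y)\,dy<\infty$.*

**A3.** *W.p.1, the functions $\mathbb Q_t(\cdot,a)$, $t\ge0$, $a\in A$, have a common finite Lipschitz constant.*

**A4.** *$0<f(n)<1$, $\sum_nf(n)=\infty$ and $\sum_nf(n)^2<\infty$.*

**A5.** *$i_t=\lfloor t^{\gamma_1}\rfloor$ with $0<\gamma_1<1$.*

**A6.** *The radii are non-increasing, and $r_t=\Omega(t^{-\gamma_2})$ with $0<\gamma_2d<1/2$.*

**A7.** *W.p.1, $\inf_s\pi_t(s,a)=\Omega(t^{-\gamma_3})$ for each $a$, where $\gamma_3>0$ and $\gamma_3+\gamma_2d<1/2$.*

The bound in A1 is written in [2] as $\sup r<\infty$ and is used there as a bound on $|r|$. We allow the Lipschitz constant in A3 and the implied constants in A7 to depend on the sample path. Two further conditions belong to the setting of [2], and we make them explicit.

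**C1.** *The balls shrink: $r_t\to0$.*

**C2.** *Every ball centered in $S$ meets $S$ in a set of positive volume.*

C1 is part of the description of the algorithm in [2, Section 2.1] and is used in Lemma 7 there. The proofs of Lemmas 2 and 3 of [2] use a volume lower bound of order $\rho^d$ for balls of radius $\rho$, and C2 is a weak form of that bound. The theorem is false if either condition is omitted (Section 4). Remark 1 gives what holds under A1–A7 alone.

We use the following standard facts.

- *Lebesgue's density theorem* [11, Chapter 7]. Let $D$ be the set of $y\in S$ such that $\operatorname{vol}(B(y,\rho)\cap S)/\operatorname{vol}B(y,\rho)\to1$ as $\rho\to0$. Then $\operatorname{vol}(S\setminus D)=0$.
- *Lévy's Borel–Cantelli lemma* [12, Section 12.15]. If $E_t\in\mathscr F_t$ and $\sum_tP(E_t|\mathscr F_{t-1})=\infty$ w.p.1, then w.p.1 infinitely many $E_t$ occur.
- *Martingale convergence* [12, Section 12.1]. A series of martingale differences $\xi_t$ with $\sum_tE[\xi_t^2]<\infty$ converges w.p.1.

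Define the noise at time $t$ by

$$W_t=r(x_t,\omega_t)+\beta\max_bQ^*(s_{t+1},b)-Q^*(x_t).$$

The following lemma contains all the probability theory in the proof.

**Lemma 1.** *Under A1–A7, C1 and C2, the following hold w.p.1:*

*(a) for every $a\in A$, the set $\{s_l:l\ge1,\ a_l=a\}$ is dense in $S$;*

*(b) for every $l\ge1$, $\sum_t\eta_t^l=\infty$;*

*(c) for every $l\ge1$, the series $\sum_t\eta_t^lW_t$ converges.*

**Proof.** By A2 and compactness, $\delta:=\min p>0$. Fix $l\ge1$ and an $\mathscr F_l$-measurable pair $(y,a)$ with $y\in D$ w.p.1. Since $\gamma_2d<1/2$ and $\gamma_3<1/2$, A6 and A7 give, w.p.1 for all large $t$,

$$\operatorname{vol}(B(y,r_t)\cap S)\ge t^{-1/2}\quad\text{and}\quad\pi_t(s_t,a)\ge t^{-1/2}.\tag{4}$$

For $t>l$, let

$$E_t=\{s_t\in B(y,r_t)\}\cap\{a_t=a\ \text{ or }\ \pi_t(s_t,a)<t^{-1/2}\}.$$

Given the history just before $a_t$ is drawn, the second event has probability at least $t^{-1/2}$. Hence, w.p.1 for all large $t$,

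$$P(E_t|\mathscr F_{t-1})\ge\delta\operatorname{vol}(B(y,r_t)\cap S)\,t^{-1/2}\ge\delta/t.$$

By Lévy's lemma and (4), w.p.1 there are infinitely many $t$ with $s_t\in B(y,r_t)$ and $a_t=a$.

For (a), apply this to every action $a$ and every $y$ in a countable dense subset of $D$. That subset is dense in $S$ by C2, and $r_t\to0$.

For (b), apply it to $(y,a)=x_l$. This is allowed because $s_l$ has a density and so lies in $D$ w.p.1. Thus $x_l$ has infinitely many update times, and $\sum_t\eta_t^l=\sum_nf(n)=\infty$.

For (c), the $W_t$ are uniformly bounded, $W_t$ is $\mathscr F_{t+1}$-measurable, and $E[W_t|\mathscr F_t]=0$ by (1). The weight $\eta_t^l$ is $\mathscr F_t$-measurable, and $\sum_t(\eta_t^l)^2\le\sum_nf(n)^2<\infty$. So martingale convergence applies. ∎

We can now prove the main theorem of [2] by a deterministic argument.

**Theorem 1.** *Under A1–A7, C1 and C2,*

$$\lim_{t\to\infty}\ \sup_{s\in S}\max_{a\in A}|\mathbb Q_t(s,a)-Q^*(s,a)|=0\quad\textit{w.p.1.}$$

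**Proof.** Fix a sample path on which A3 and the conclusions of Lemma 1 hold. Let $\varepsilon>0$ and $\Delta_t=\mathbb Q_t-Q^*$.

*Reduction to finitely many pairs.* Subtracting (1) at two states and using A1 and A2 shows that $Q^*(\cdot,a)$ is Lipschitz with constant $L_Q=K_R+\beta K_p\|Q^*\|$. So the functions $\Delta_t(\cdot,a)$ have a common Lipschitz constant. By Lemma 1(a) and compactness, there is a finite set $J$ of positive integers such that

$$\|\Delta_t\|\le\max_{l\in J}|\Delta_t(x_l)|+\varepsilon/2\quad\text{for all }t.\tag{5}$$

For $l\in J$, we have $\mathbb Q_{t+1}(x_l)=Q_t(x_l)$ for all large $t$. Indeed, once $i_t>l$, Step 3 enforces this identity at each of the infinitely many times with $a_t=a_l$, and neither side changes at other times. So (2) and (3) give, for large $t$,

$$\Delta_{t+1}(x_l)=(1-\eta_t^l)\Delta_t(x_l)+\eta_t^l(W_t+h_t^l),\qquad|h_t^l|\le\beta\|\Delta_t\|+L_Qr_t.\tag{6}$$

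Here $h_t^l=\beta\max_b\mathbb Q_t(s_{t+1},b)-\beta\max_bQ^*(s_{t+1},b)+Q^*(x_t)-Q^*(x_l)$ at update times of $x_l$, and $h_t^l=0$ otherwise.

*Removal of the noise.* By Lemma 1(c), the tails $T_t^l=\sum_{j\ge t}\eta_j^lW_j$ tend to zero. Set

$$z_t^l=\Delta_t(x_l)+T_t^l,\qquad M_t=\max\Big\{\frac{\varepsilon}{1-\beta},\ \max_{l\in J}|z_t^l|\Big\}.$$

Since $T_{t+1}^l=T_t^l-\eta_t^lW_t$, the recursion (6) becomes

$$z_{t+1}^l=(1-\eta_t^l)z_t^l+\eta_t^l(h_t^l+T_t^l).$$

For large $t$, (5) gives $\|\Delta_t\|\le M_t+\varepsilon$, and we also have $L_Qr_t+|T_t^l|\le(1-\beta)\varepsilon$. Hence there is a time $\tau$ such that

$$|z_{t+1}^l|\le(1-\eta_t^l)|z_t^l|+\eta_t^l(\beta M_t+\varepsilon)\qquad(t\ge\tau,\ l\in J).\tag{7}$$

*Monotonicity.* The definition of $M_t$ ensures that

$$\frac{\varepsilon}{1-\beta}\le\beta M_t+\varepsilon\le M_t.\tag{8}$$

By (7) and (8), $M_t$ is non-increasing for $t\ge\tau$, so it has a finite limit $M$. Fix $n\ge\tau$ and put $c=\beta M_n+\varepsilon$. For $t\ge n$, (7) yields

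$$|z_{t+1}^l|-c\le(1-\eta_t^l)\big(|z_t^l|-c\big).$$

By Lemma 1(b), $\prod_{t\ge n}(1-\eta_t^l)=0$, so $\limsup_t|z_t^l|\le c$ for each $l\in J$. As $J$ is finite, this and (8) give $M\le c=\beta M_n+\varepsilon$. Letting $n\to\infty$, we obtain $M\le\varepsilon/(1-\beta)$. Therefore

$$\limsup_{t\to\infty}\|\Delta_t\|\le M+\varepsilon\le\frac{\varepsilon}{1-\beta}+\varepsilon,$$

and $\varepsilon$ was arbitrary. ∎

**Remark 1.** Without C1 and C2, let $r_\infty=\lim_tr_t$ and let $\overline D$ be the closure of $D$. Under A1–A7 alone, the same proof gives

$$\limsup_{t\to\infty}\ \sup_{\overline D\times A}|\mathbb Q_t-Q^*|\le\frac{L_Qr_\infty}{1-\beta}\quad\text{w.p.1.}$$

Three changes are needed. First, prove Lemma 1(a) for $\overline D$, using the radii $t^{-\gamma_2}$ in (4) and in $E_t$. Second, take $\|\Delta_t\|$ over $\overline D\times A$, which is legitimate in (6) because w.p.1 every $s_{t+1}$ lies in $D$. Third, replace $\varepsilon$ by $\varepsilon+L_Qr_\infty$ in the definition of $M_t$ and from (7) onward.

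**Remark 2.** The proof uses A3 only through equicontinuity, and A5 only through $i_t\to\infty$. Boundedness of $r$ can be weakened to $\sup_xE[r(x,\omega)^2]<\infty$, since $Q^*$ and $E[W_t^2|\mathscr F_t]$ then remain uniformly bounded. This covers Gaussian reward noise, for which the deterministic bound on the iterates in [2, Lemma 4] is unavailable.

## 4. Two illustrative examples

These examples are not needed for the proof. They show that C1 and C2 must be read as part of the original theorem. Both have a single action, so A7 holds trivially, and both have $p\equiv1$ on a compact connected set of volume one.

*C2 cannot be dropped.* Let $S=[0,1]^2\cup([1,2]\times\{0\})$, $s_0=(0,0)$ and $r\equiv0$, so that $Q^*\equiv0$. Choose any parameters satisfying A4–A6 and C1. For $t\ge1$, let $\mathbb Q_t(s)$ be the distance from $s$ to $[0,1]^2$. W.p.1 the trajectory stays in the square. All point estimates are then zero, and $\mathbb Q_t$ is a 1-Lipschitz interpolant of them. Thus A1–A7 and C1 hold, but the error at $(2,0)$ equals one for all $t\ge1$.

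*C1 cannot be dropped.* Let $S=[0,1]$, $r(s,\omega)=s$, $r_t\equiv2$, $f(n)=1/(n+1)$ and $\gamma_1=1/5$. Use piecewise linear interpolation, constant beyond the extreme nodes and zero when there are no nodes.

By induction, the observations $Y_t=Q_t(x_t)$ lie in $[0,1/(1-\beta)]$, and $Q_t(x_l)$ is the mean of $Y_l,\dots,Y_t$. The values interpolated at time $t$ therefore differ by $O(i_t/t)=O(i_t^{-4})$. The probability that two of $s_0,\dots,s_{n-1}$ are within $n^{-4}$ of each other is at most $n^{-2}$. By the Borel–Cantelli lemma, w.p.1 the nodes at time $t$ are at least $i_t^{-4}$ apart for all large $t$.

The slopes are thus bounded on almost every path, so A3 holds, as do the other numbered assumptions and C2. However, the oscillation of $\mathbb Q_t$ tends to zero, whereas $Q^*(s)=s+\text{const}$ has oscillation one.

## 5. Conclusions

We have reproved the convergence theorem of [2] from three properties of a sample path: the sampled pairs are dense, each receives infinite total learning rate, and each has a convergent noise series. Given these, the theorem follows from the single inequality (7). As in [2], the regularity condition A3 is a hypothesis on the interpolants that the algorithm produces. Verifying it for specific interpolation schemes is a separate question that we have not addressed.
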